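# Property testing of approximate dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data set is approximately low-dimensional if it embeds with small distortion into a space of small dimension $d$. Krauthgamer and Sasson showed that testing this property requires $\Omega(\sqrt n)$ of the $n$ data points. We show that the true complexity is nearly linear, and that it decreases in steps as the distortion requirement is relaxed.

Fix $d$, a non-integer $\alpha>1$ and a large constant $\Delta$. The task is to distinguish data of distortion $\Delta$ from data that is far from having distortion $\Delta^\alpha$. We give a one-sided error algorithm that queries $O(n(\log\log n/\log n)^{\lfloor\alpha\rfloor-1})$ points. For $d=1$ this is optimal up to a constant factor, and for every $d$ it is optimal up to an arbitrarily small power of $\log n$. Two-sided error saves at most about one more factor of $\log n$.

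The algorithm rests on a version of Menger's theorem for distorted embeddings. If every $n^{1/\alpha}$ points of a metric space embed into a $d$-dimensional normed space with distortion $\Delta$, then 99% of the points embed into the same space with distortion about $\Delta^{\lceil\alpha\rceil}$. This exponent is optimal in every dimension.

## 1 Introduction

Many algorithms become efficient once their input is represented by points in a space of low dimension. Measured data rarely has an exact representation of this kind. One therefore allows the distances to be distorted by a bounded factor, and a few points to be set aside as outliers. We ask how much of a data set must be inspected to tell whether such a representation exists.

For exact Euclidean representations there is a classical finite point criterion. Menger [Men28] proved that a metric space embeds isometrically into $l_2^d$ whenever all its subspaces of $d+3$ points do. This fails badly under distortion. Matoušek and Sidiropoulos [MS10] constructed spaces that need polynomially large distortion in the plane, although all their subspaces of some polynomial size embed almost isometrically. We show that a criterion is restored when a small fraction of outliers is allowed.

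**Property testing.** Krauthgamer and Sasson [KS03] studied dimensionality in the model where a query reveals one data point. An input is *$\epsilon$-far* from a property if at least $\epsilon n$ of its $n$ points must be modified or removed to obtain it. They showed that $O(d/\epsilon)$ queries test whether Euclidean vectors embed isometrically into $l_2^d$. For embedding with distortion $\Delta$ they proved a lower bound of $\Omega(\sqrt{n/\Delta})$, with $d=1$ and $\epsilon=O(1/\Delta)$. To our knowledge, this bound has not been improved. Nor was an algorithm with $o(n)$ queries known, even one that only has to reject inputs far from a much larger constant distortion.

### 1.1 Our results

The host space is any normed space $Y$ of fixed dimension $d$. The numbers $\alpha\ge1$, $0<\epsilon<1$ and $\eta>0$ are fixed, the constant $\Delta$ is sufficiently large in terms of them, and $n$ grows. The upper bounds apply to arbitrary metric spaces. The lower bounds apply already to vectors in $l_2^m$, with $m$ independent of $n$.

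**A finite point criterion with distortion.** For non-integer $\alpha$, we prove the following in Sections 2 and 3.

- If every $\lceil n^{1/\alpha}\rceil$ points of an $n$-point space embed into $Y$ with distortion $\Delta$, then some $(1-\epsilon)n$ points embed into $Y$ with distortion $\Delta^{\lceil\alpha\rceil}(\log\Delta)^{O(1)}$ (Theorem 2.3).
- For no $Y$ and no $\epsilon$ can the exponent $\lceil\alpha\rceil$ be reduced (Theorem 3.4).

**Testing distorted low-dimensionality.** Consider distinguishing inputs of distortion $\Delta$ from inputs that are $\epsilon$-far from distortion $\Delta^\alpha$, and put $j=\lfloor\alpha\rfloor-1$. We prove the following in Sections 2 and 4.

- For non-integer $\alpha$, one-sided error is achievable with $O(n(\log\log n/\log n)^j)$ queries (Theorem 2.4; the case $j=0$ is trivial).
- With one-sided error, $\Omega(n(\log\log n/\log n)^j)$ queries are necessary for $d=1$, and $\Omega(n/(\log n)^{j+\eta})$ for every $d$ (Theorem 4.1).
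- With two-sided error, $\Omega(n/(\log n)^{j+1})$ queries are necessary for $d=1$, and $\Omega(n/(\log n)^{j+1+\eta})$ for every $d$ (Theorem 4.2).

The problem of [KS03] is the case $\alpha=1$. On the line, their $\Omega(\sqrt n)$ thus becomes $\Omega(n)$ with one-sided error and $\Omega(n/\log n)$ with two-sided error, even for $\epsilon=0.99$. Sublinear one-sided testing becomes possible at $\alpha=2$, and each further power of $\Delta$ saves another logarithmic factor.

We count queries only, and not running time. We leave open the logarithmic gap for two-sided error, the exact behavior at integers $\alpha\geq2$, and lower bounds for $\Delta$ close to $1$.

### 1.2 Related work

The closest work after [KS03] is that of Onak [Ona08]. In the same model he tested tree metrics, ultrametrics and isometric embeddability into the line, and he strengthened the lower bound of [KS03] for $l_1$. Those properties involve no distortion. Another line of work measures farness by the number of modified entries of the distance matrix [PR03, BKW25, TT26]. That measure ignores the distances from each point to its few nearest neighbors, which are the main difficulty here.

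Local versus global distortion was studied by Arora et al. [ALN+12] and by Charikar, Makarychev and Makarychev [CMM10], for hosts of unrestricted dimension. For ultrametric hosts, [ALN+12] obtain a bound of the same shape as our criterion, without outliers. In the plane, outliers are unavoidable by [MS10]. Algorithms for embedding with outliers appear in [SWW17, CS24], and the latter also combines embeddings by random clustering.

Our upper bound uses the random partition of [CKR04] at the scale of the $k$th nearest neighbor, in the spirit of [ABN07]. It also uses density nets [CDG06] and the farthest-point order [Gon85]. The lower bounds use a bi-Lipschitz map that inflates a given small set. Such maps are known in the plane (see [ACP05]). We construct the one we need in every dimension by small steps along vector fields, as in [Mos65]. The two-sided bound uses moment matching, which comes from support size estimation [RRSS09, VV11, WY19].

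### 1.3 Preliminaries

As in [KS03], distinct data points may be at distance $0$. Removing a point is then equivalent to replacing it by a copy of another point. Balls are closed.

**Definition 1 (Embeddability).** A *$D$-embedding* of a finite metric space $(X,\rho)$ is a map $f:X\to Y$ with $\rho(x,y)\le\|f(x)-f(y)\|\le D\rho(x,y)$ for all $x,y$. If one exists, $X$ is *$D$-embeddable*. The space is *$(k,\Delta)$-local* if all its subsets of at most $k$ points are $\Delta$-embeddable.

**Definition 2 (Tester).** A *$(\Delta,D,\epsilon)$-tester* queries points of its input, possibly adaptively. It learns their mutual distances, and their coordinates if they are vectors. With probability at least $2/3$, it accepts a $\Delta$-embeddable input and rejects an input that is $\epsilon$-far from being $D$-embeddable. Its error is *one-sided* if it never rejects a $\Delta$-embeddable input.

### 1.4 A technical lemma

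Both the upper and the lower bounds use the standard volume estimate.

**Lemma 1.1.** *Let $Z$ have diameter at most $Rs$, and let its distinct points be at distance at least $s>0$. If $Z$ is $\Delta$-embeddable, then $|Z|\le(1+2\Delta R)^d$. The same holds if $Z$ is $(k,\Delta)$-local for some $k>(1+2\Delta R)^d$.*

*Proof.* The balls of radius $s/2$ around the images have disjoint interiors and lie in a ball of radius $\Delta Rs+s/2$. Comparing volumes gives the first claim. For the second, apply the first to a subset of $\min\{|Z|,k\}$ points. □

## 2 Distorted embeddings from small subsets

In this section we show that in a $(k,\Delta)$-local space, an embedding of about a $1/k$ fraction of the points yields an embedding of most points. The dimension is unchanged, and the distortion grows by a factor of about $\Delta$. Repeating this step gives both the criterion and the tester.

### 2.1 Gluing local embeddings

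**Lemma 2.1.** *Let $0<\gamma\le1/2$ and $\Delta,D\ge1$. There are $A=O((d\log(2\Delta)/\gamma)^2)$, independent of $D$, and $C=C(d,\Delta,D,\gamma)$ as follows. Every $(k,\Delta)$-local space $X$ with $n\ge k$ points has a partition into at most $Cn/k$ ordered lists with this property.*

*Let $T\subseteq X$ be any $D$-embeddable set. Form $X_T$ by deleting from each list its longest initial segment disjoint from $T$. Then $X_T$ becomes $A\Delta D$-embeddable after removing at most $7\gamma n$ points.*

*Proof.* Set
$$\beta=\frac{\gamma}{80(1+d\ln(1+80\Delta))},\qquad \theta=\frac{\beta}{40\Delta},\qquad \Lambda=\frac{24D}{\theta},$$
$$\nu=\lceil1/\gamma\rceil,\qquad R=\Lambda^\nu,\qquad \Gamma=(1+4\Delta R^3/\beta)^d .$$
We take $A=6720/\beta^2$ and $C=3(\Gamma/\gamma)^\nu$. If $k\le\Gamma$, singleton lists suffice, so assume $k>\Gamma$.

Let $r(x)$ be the least radius for which the ball around $x$ contains at least $k$ points. Then $|r(x)-r(y)|\le\rho(x,y)$.

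**Blocks.** We first discard at most $\gamma n$ points and divide the rest into *blocks*, so that
$$\rho(x,y)\le r(x)/2\ \text{ within a block},\qquad \rho(x,y)\ge\beta r(x)\ \text{ between blocks}. \tag{1}$$
Each class of coinciding points with $r=0$ is a block. Among the points with $r>0$, choose a maximal set $Z$ whose distinct members satisfy $\rho(z,z')>\min\{r(z),r(z')\}/20$. Order $Z$ at random, and choose $\xi$ uniformly in $[1/20,1/10]$. Assign each $x$ with $r(x)>0$ to the first $z$ with $\rho(x,z)\le\xi r(z)$, which exists by maximality. If $x$ and $y$ are both assigned to $z$, then $\rho(x,y)\le r(z)/5\le r(x)/2$.

Call $x$ *padded* if the whole ball of radius $\beta r(x)$ around it is assigned to one $z$. Put $\ell_z=(\rho(x,z)-\beta r(x))/r(z)$. Only a $z$ with $\ell_z\le\xi$ can receive a point of this ball. Every $z$ with $\ell_z\le1/10$ has $r(x)/2\le r(z)\le2r(x)$ and $\rho(x,z)\le r(x)/2$. By Lemma 1.1, there are at most $(1+80\Delta)^d$ such $z$.

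Consider the first $z$ with $\ell_z\le\xi$. It receives the whole ball unless $\xi<\ell_z+4\beta$. For the $z$ with the $i$th smallest value $\ell_z$, the probability that $\xi\in[\ell_z,\ell_z+4\beta)$ and that $z$ is this first point is at most $80\beta/i$. Summing over $i$, the point $x$ is unpadded with probability at most $\gamma$.

Fix an outcome with at most $\gamma n$ unpadded points, and discard them. The remaining points assigned to each $z$ form a block, and (1) holds. A block has either diameter $0$ or fewer than $k$ points, so it is $\Delta$-embeddable.

**Heavy and light points.** For $t\in X$ and $0<s<\infty$, define the *vicinity*
$$V(t,s)=\{x:\ s/R\le r(x)\le Rs,\ \ \rho(x,t)\le R\,r(x)\}.$$
For $s\in\{0,\infty\}$ let it be empty. A vicinity has diameter at most $2R^2s$, and its points in different blocks are at least $\beta s/R$ apart. By Lemma 1.1 it meets at most $\Gamma$ blocks.

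The intervals $[\gamma h/\Gamma,h)$, for $h=k(\gamma/\Gamma)^i$ and $0\le i<\nu$, are disjoint. So for one such $h$, the blocks with sizes in the interval contain at most $\gamma n$ points. Discard these blocks. Call a remaining block and its points *heavy* if it has at least $h$ points, and *light* otherwise. Light points have $r>0$, and
$$\text{every vicinity contains fewer than }\gamma h\text{ light points}. \tag{2}$$

**Lists.** Scan $X$ in nondecreasing order of $r$. Make $x$ a *center* if its ball of radius $r(x)$ is disjoint from the corresponding balls of the earlier centers. There are at most $n/k$ centers, and every $x$ is within $2r(x)$ of one. Attach each light point to such a center.

The light points attached to a center form a list, in nondecreasing order of $r$. Each heavy block forms a list, in any order. The discarded points form one further list, which we ignore from now on. The number of lists is at most $n/k+n/h+1\le Cn/k$.

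**Anchors.** Now let $T$ be given, with a $D$-embedding $f$. The first point of $T$ in a list is its *leader*. There are at most $2n/h$ leaders. For a heavy $x\in X_T$, let the *anchor* $a(x)$ be the leader of its block. A light $x\in X_T$ is within $4r(x)$ of the leader of its list, but we choose its anchor more carefully.

Order the leaders so that each is as far as possible from the set of earlier ones. Let $\tau(t)$ be this distance, with $\tau=\infty$ for the first leader. For every $s>0$, each leader is within $s$ of a leader with $\tau>s$. For every leader $t$, discard the light points of $V(t,r(t))$ and $V(t,\tau(t))$. By (2), this removes at most $4\gamma n$ points.

Let $x\in X_T$ be a remaining light point. Call a leader $t$ *visible from $x$* if $\tau(t)>r(x)/\Lambda$. Some visible leader is within $5r(x)$ of $x$, and we take it as $a(x)$. It has three properties.

(a) *Every other visible leader is farther than $2\Lambda r(x)$ from $a(x)$.* Otherwise the later of the two, say $t$, has $r(x)/\Lambda<\tau(t)\le2\Lambda r(x)$ and $\rho(x,t)\le(2\Lambda+5)r(x)$. Then $x\in V(t,\tau(t))$.

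(b) *The distance of any leader from $a(x)$ is at most $r(x)/\Lambda$ or at least $\Lambda r(x)$.* This follows from (a), since each leader is within $r(x)/\Lambda$ of a visible one.

(c) *We have $r(a(x))\le r(x)/\Lambda$, and hence $\rho(x,a(x))\ge r(x)/2$.* Indeed $r(a(x))\le6r(x)$, so otherwise $x\in V(a(x),r(a(x)))$.

Finally, classify the remaining light points by $\lfloor\log_\Lambda r(x)\rfloor \bmod \nu$, and discard the smallest class. In total, at most $7\gamma n$ points have now been discarded. The surviving light points fall into *bands*. Values of $r$ differ by a factor less than $R$ within a band, and by a factor greater than $\Lambda$ between bands.

**The embedding.** Divide the surviving points of $X_T$ into *groups*. Heavy points are grouped by block. Light points are in the same group if they have the same anchor and the same band. A light group lies in a vicinity, so by (2) it has fewer than $k$ points. Thus every group $G$, together with its anchor, has a $\Delta$-embedding $g_G$ that sends the anchor to $0$. Define
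$$F(x)=f(a(x))+\theta\,g_G(x)\qquad(x\in G).$$
The *stretch* of a pair is its distance in the image divided by its original distance. Within a group the stretch lies in $[\theta,\theta\Delta]$.

Let $x,y$ be in different groups, with $r(x)\ge r(y)$. Write
$$u=\rho(x,a(x)),\qquad v=\rho(y,a(y)),\qquad w=\rho(a(x),a(y)).$$
Then $u+v\le10r(x)$. We claim that one of the following holds:
$$\text{(i)}\ \ u+v\le\frac{20}{\beta}\min\{w,\rho(x,y)\},\qquad\qquad \text{(ii)}\ \ v+w\le\frac{12u}{\Lambda}.$$

Suppose $x$ is heavy. Then $y$ is in another block, and so is $a(y)$. The latter is clear if $y$ is heavy. If $y$ is light, (c) gives $r(a(y))<r(x)/2$, whereas $r\ge r(x)/2$ on the block of $x$. So (1) gives $\rho(x,y)\ge\beta r(x)$ and $w\ge\beta r(a(x))\ge\beta r(x)/2$, and (i) holds.

Suppose $x$ is light. If $w\ge\Lambda r(x)$, then $\rho(x,y)\ge(\Lambda-10)r(x)$ and (i) holds. Otherwise $w\le r(x)/\Lambda$ by (b), and there are three cases.

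- If $y$ is heavy, then $v\le r(a(y))/2\le(r(a(x))+w)/2\le r(x)/\Lambda$.
- If $y$ is light and $r(y)\le r(x)/\Lambda$, then $v\le5r(x)/\Lambda$.
- If $y$ is light and $r(y)>r(x)/\Lambda$, then $x$ and $y$ share a band, so $a(x)\ne a(y)$. But $a(x)$ is visible from $y$ and $w<r(y)$, which contradicts (a) for $y$.

In the two possible cases, (ii) follows from $u\ge r(x)/2$. This proves the claim.

Under (i) we have $\theta\Delta(u+v)\le w/2$, so $\|F(x)-F(y)\|\in[w/2,2Dw]$. Also, $w$ and $\rho(x,y)$ are within a factor $21/\beta$ of each other. The stretch is therefore in $[\beta/42,42D/\beta]$.

Under (ii) we have $\|F(y)-f(a(x))\|\le D(v+w)\le\theta u/2$. Hence $\|F(x)-F(y)\|\in[\theta u/2,2\theta\Delta u]$, while $\rho(x,y)\in[u/2,2u]$. The stretch is in $[\theta/4,4\theta\Delta]$.

These bounds also show that points at distance $0$ have the same image. All stretches lie in $[\theta/4,42D/\beta]$, so $4F/\theta$ is an $A\Delta D$-embedding. □

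### 2.2 From a random sample to most points

A *$\delta$-sample* of a set contains each point independently with probability $\delta$.

**Lemma 2.2.** *Let $j\ge1$ be an integer, $\Delta\ge1$ and $0<\epsilon<1$. There are $A=O((jd\log(2\Delta)/\epsilon)^2)$ and $C'=C'(d,\Delta,j,\epsilon)\ge1$ as follows. Let $X$ be a $(k,\Delta)$-local space with $n$ points, where $k\ge C'$. Suppose that a $(C'/k)^j$-sample of $X$ is $\Delta$-embeddable with probability at least $1/4$. Then $X$ becomes $A^j\Delta^{j+1}$-embeddable after removing at most $\epsilon n/2$ points.*

*Proof.* Let $\gamma=\epsilon/(80j)$, take $A$ from Lemma 2.1, and put $D_i=(A\Delta)^{j-i}\Delta$. Let $C$ be the largest constant that the lemma gives for $D_1,\dots,D_j$. Set $C'=4C/\gamma^2$ and $p=C'/k$. Let $S_0=X$, and let $S_{i+1}$ be a $p$-sample of $S_i$. Denote by $o_i$ the least number of points whose removal makes $S_i$ $D_i$-embeddable.

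If $|S_i|\ge k$, partition $S_i$ into lists by Lemma 2.1 with $D=D_{i+1}$, before drawing $S_{i+1}$. Put
$$Z_i=\sum_{\text{lists }L}\ \max_I\big|\,p|I|-|I\cap S_{i+1}|\,\big|,$$
where $I$ ranges over the initial segments of $L$. Doob's $L_2$ maximal inequality and Cauchy–Schwarz give
$$\mathbb E[Z_i\mid S_i]\le2\sum_L\sqrt{p|L|}\le2|S_i|\sqrt{pC/k}=\gamma p|S_i|.$$
Let $T$ be a largest $D_{i+1}$-embeddable subset of $S_{i+1}$. The longest initial segments that avoid $T$ contain at most $o_{i+1}$ points of $S_{i+1}$ in total. Their total length is therefore at most $(o_{i+1}+Z_i)/p$, and
$$o_i\le(o_{i+1}+Z_i)/p+7\gamma|S_i|.$$
If $|S_i|<k$ then $o_i=0$, and this inequality holds with $Z_i=0$. Iterating,
$$o_0\le p^{-j}o_j+\sum_{i<j}p^{-i}\big(Z_i/p+7\gamma|S_i|\big).$$
The sum has expectation at most $8j\gamma n=\epsilon n/10$, so it is at most $\epsilon n/2$ with probability at least $4/5$. By assumption, $o_j=0$ with probability at least $1/4$. Some outcome satisfies both, and $o_0$ is not random. □

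### 2.3 The criterion and the tester

In the next two theorems, $\Delta\ge1$ and $0<\epsilon<1$ are arbitrary constants, and $A$ is as in Lemma 2.2.

**Theorem 2.3.** *Let $\alpha>1$ and $j=\lfloor\alpha\rfloor$. For large $n$, every $(\lceil n^{1/\alpha}\rceil,\Delta)$-local space with $n$ points has an $A^j\Delta^{j+1}$-embeddable subset of at least $(1-\epsilon)n$ points.*

*Proof.* Let $k=\lceil n^{1/\alpha}\rceil$. A $(C'/k)^j$-sample has expected size $O(k^{\alpha-j})=o(k)$. With probability $1-o(1)$ it has at most $k$ points, and is then $\Delta$-embeddable. Apply Lemma 2.2. □

**Theorem 2.4.** *For every integer $j\ge1$ there is a $(\Delta,A^j\Delta^{j+1},\epsilon)$-tester with one-sided error. It queries $O(n(\log\log n/\log n)^j)$ random points.*

*Proof.* We may assume that $n$ is large. Let $k=\lfloor\ln n/(2j\ln\ln n)\rfloor$ and $\delta=(C'/k)^j$. The tester draws a $\delta$-sample, and accepts exactly when it is $\Delta$-embeddable. If the sample has more than $2\delta n$ points, which has probability $o(1)$, the tester accepts without querying. It never rejects a $\Delta$-embeddable input.

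Suppose that the sample is $\Delta$-embeddable with probability at least $1/4$. Take a maximal family of disjoint sets, each of at most $k$ points and not $\Delta$-embeddable. The sample contains each of them, independently, with probability at least $\delta^k\ge n^{-1/2}$. Hence the family has at most $2\sqrt n$ members.

Removing these $o(n)$ points leaves a $(k,\Delta)$-local space to which Lemma 2.2 applies. So the input becomes $A^j\Delta^{j+1}$-embeddable after removing fewer than $\epsilon n$ points. An $\epsilon$-far input is therefore rejected with probability at least $3/4-o(1)$. □

For non-integer $\alpha>2$ and $j=\lfloor\alpha\rfloor-1$, we have $A^j\Delta^{j+1}\le\Delta^\alpha$ once $\Delta$ is large. This gives the upper bound stated in Section 1.1.

## 3 Data sets with hidden distortion

In this section we build sets that have too many points for $d$ dimensions at several different scales. Each such scale costs a factor of about $\Delta$. The costs multiply for a large subset, but a sparse subset has enough empty room to pay only once. Here $\|\cdot\|$ denotes the maximum norm and $|\cdot|$ the Euclidean norm.

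### 3.1 Making room in a grid

**Lemma 3.1.** *For every $\eta>0$ and integer $C\ge2$ there is $A_0=A_0(d,\eta,C)$ such that the following holds for all large $M$. Let $G=\{1,\dots,M\}^d$, and let $E\subseteq G$ have at most $M^{d-\eta}$ points. Put $c_x=C$ for $x\in E$, and $c_x=1$ otherwise. Then there is $\psi:G\to\mathbb R^d$, with all stretches in $[1/A_0,A_0]$, such that*
$$\|\psi(x)\|\le21M,\qquad \|\psi(x)-\psi(x')\|\ge\max\{c_x,c_{x'}\}\quad(x\ne x').$$

*Proof.* We first construct a vector field that expands volume near $E$. For $x\in\mathbb R^d$ and $y>0$, let
$$H(x,y)=M^{-\eta}+\sum_{e\in E}\frac{y}{(|x-e|^2+y^2)^{(d+1)/2}},\qquad \ell=\ln H .$$
The first and second derivatives of each term are bounded by $O(1/y)$ and $O(1/y^2)$ times that term, with constants depending only on $d$. So the first and second derivatives of $\ell$ are $O(1/y)$ and $O(1/y^2)$. Define
$$V(x)=-\frac1{\ln M}\int_1^M y\,\nabla_x\ell(x,y)\,dy .$$
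Then $|V|=O(M/\ln M)$, and the derivative of $V$ is bounded in terms of $d$ alone.

The function $H$ is a constant plus Poisson kernels, so it is harmonic. The Laplacian of $\ell$ in all $d+1$ variables is therefore $-|\nabla\ell|^2\le0$. Integrating by parts,
$$\operatorname{div}V(x)\ \ge\ \frac1{\ln M}\int_1^My\,\partial_y^2\ell\,dy\ \ge\ \frac{\ell(x,1)-\ell(x,M)-O(1)}{\ln M}.$$
Everywhere $H(x,M)\le2M^{-\eta}$ and $H(x,1)\ge M^{-\eta}$. Within any fixed distance of $E$, moreover, $H(x,1)=\Omega(1)$. Thus, as $M\to\infty$, we have $\operatorname{div}V\ge-o(1)$ everywhere, and $\operatorname{div}V\ge\eta-o(1)$ within any fixed distance of $E$. These estimates use only the number of points in $E$, and not their positions.

For $t>0$ small in terms of $d$, the map $x\mapsto x+tV(x)$ is a diffeomorphism of $\mathbb R^d$ with Euclidean stretches in $[1/2,2]$. The logarithm of its Jacobian is $t\operatorname{div}V+O(t^2)$. Let $\tau=(d\ln C+1)/\eta$. Compose $N$ such maps with $t=\tau/N$, building each field from the current image of $E$. Choose the constant $N$ so large that $t$ is small enough and the $O(t^2)$ terms total at most $1/4$.

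For $x\in G$, the image of the cube $x+[0,1)^d$ stays within the fixed distance $2^N\sqrt d$ of the image of $x$. So for large $M$, the composition $\Phi$ has Jacobian at least $1/2$ everywhere, and at least $C^d$ on the cubes with $x\in E$. It moves each point by $o(M)$, and its bi-Lipschitz constant does not depend on $M$.

It remains to turn volume into separation. Tile $\mathbb R^d$ by cubes of side $s$, a fixed multiple of $C$ with $s\ge2^N\sqrt d$. For a tile $Q$, consider the points $x\in G$ with $\Phi(x)\in Q$. The images of their unit cubes are disjoint and lie in a cube of side $3s$. Hence $\sum c_x^d\le2(3s)^d\le(6s)^d$ over these points.

Inside the dilated tile $\{20z:z\in Q\}$, choose two cubes of side $6s$, at distance at least $s$ from each other and from the boundary. Send the points under consideration that are outside $E$ to distinct points of a unit grid in the first cube. Send those in $E$ to distinct points of a grid of spacing $C$ in the second.

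The resulting map $\psi$ has the required separation. It satisfies $\|\psi-20\Phi\|\le20s$, so $\|\psi\|\le21M$ for large $M$. It is a bounded perturbation of a bi-Lipschitz map, and distinct points are at least $1$ apart in both its domain and its image. Its stretches are therefore bounded above and below independently of $M$. □

### 3.2 Sheets

Let $b\ge2$ be an integer and $\lambda\ge2$. A *sheet* of size $K$ and *capacity* $t$ is a set $\Sigma$ of $K$ points in $\mathbb R^d$ with two properties.

- Its points have norm at most $\lambda K^{1/d}$, and are at least $1$ apart.
- Every $E\subseteq\Sigma$ with at most $t$ points has a map $\varphi:E\to\mathbb R^d$ with $\|\varphi\|\le\lambda K^{1/d}$ and
$$\max\{b,\ \|x-x'\|/\lambda\}\ \le\ \|\varphi(x)-\varphi(x')\|\ \le\ \lambda b\,\|x-x'\|\qquad(x\ne x').$$

**Lemma 3.2.** *Fix $0<\eta,\zeta<1$. Let $b$ be sufficiently large, and let $\lambda=b^\zeta$. For $d=1$ there are sheets of every size $K$ with capacity $K/b$. For every $d$ there is an integer $h$ such that, for all large $M$, there are sheets of size $K=M^{dh}$ and capacity $K^{1-\eta}$.*

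*Proof.* For the first claim, take $\Sigma=\{1,\dots,K\}$ and $\varphi(x)=x+b\,|\{e\in E:e\le x\}|$.

For the second, choose an integer $C$ with $(2/\eta)\log_C100\le\zeta/2$, and put $h=\lceil(2/\eta)\lceil\log_Cb\rceil\rceil$. Take $A_0$ from Lemma 3.1 for $\eta/2$ and $C$. For large $b$ we have $3A_0C\cdot100^h\le\lambda$. Let $\Sigma$ consist of the points
$$x=\sum_{l=1}^h(4M)^{h-l}x_l,\qquad x_1,\dots,x_h\in G .$$
If $x$ and $x'$ first differ in digit $l$, then $\|x-x'\|$ is between $1/2$ and $3/2$ times $(4M)^{h-l}\|x_l-x_l'\|$, with equality to this quantity when $l=h$. The first property of a sheet follows.

Let $E\subseteq\Sigma$ have at most $K^{1-\eta}$ points. The *density* of a prefix $(x_1,\dots,x_l)$ is the fraction of its completions that lie in $E$. After a prefix of positive density, call a digit *crowded* if appending it multiplies the density by at least $M^{\eta/2}$. At most $M^{d-\eta/2}$ digits are crowded. Apply Lemma 3.1 to this set of digits, obtaining one map for each prefix.

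Along the digits of any $x\in E$, the density rises from at most $M^{-dh\eta}$ to $1$. One digit multiplies it by at most $M^d$. So at least $h\eta/2\ge\log_Cb$ digits of $x$ are crowded.

Put $s_0=1$. Let $s_l=Cs_{l-1}$ if $x_l$ is crowded and $s_{l-1}<b$, and let $s_l=s_{l-1}$ otherwise. Then $s_l$ depends only on the first $l$ digits, $s_l\le c_{x_l}s_{l-1}$, and $b\le s_h<Cb$. Writing $\psi_l$ for the map of the prefix $(x_1,\dots,x_{l-1})$, define
$$\varphi(x)=\sum_{l=1}^hs_{l-1}(100M)^{h-l}\,\psi_l(x_l).$$
For $M\ge C$, the terms after the $l$th have total norm at most $s_l(100M)^{h-l}/4$. The case $l=0$ gives $\|\varphi\|\le\lambda K^{1/d}$.

Let $x,x'\in E$ first differ in digit $l$. By the separation in Lemma 3.1, their two tails total at most half of
$$s_{l-1}(100M)^{h-l}\,\|\psi_l(x_l)-\psi_l(x_l')\| .$$
So $\|\varphi(x)-\varphi(x')\|$ is between $1/2$ and $3/2$ times this quantity. The stretch thus lies in $[1/(3A_0),\,3A_0Cb\cdot25^h]\subseteq[1/\lambda,\lambda b]$. If $l=h$ there are no tails, and the image distance is at least $s_h\ge b$. If $l<h$ it is at least $50M$, which exceeds $b$ for large $M$. □

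From now on, put $t(K)=K/b$ if $d=1$ and $t(K)=K^{1-\eta}$ if $d\ge2$. Call $K$ *admissible* if $K\ge b^d$ and Lemma 3.2 gives a sheet of size $K$ and capacity $t(K)$. The ratio of consecutive admissible sizes tends to $1$.

### 3.3 Stacking sheets

Let $B=b^d$, and let $e_1,\dots,e_B$ be the standard basis of $\mathbb R^B$. Take sheets $\Sigma_1,\dots,\Sigma_i$ of admissible sizes $K_1,\dots,K_i$. Start with $U_0=\{(0,e_s):s\le B\}\subset\mathbb R^d\times\mathbb R^B$ and $R_0=1$. Define
$$R_l=5\lambda K_l^{1/d}R_{l-1},\qquad U_l=\{(u+4R_{l-1}x,\ R_le_s):\ u\in U_{l-1},\ x\in\Sigma_l,\ s\le B\},$$
where $x$ is added to the first $d$ coordinates. The set $U_l$ has $B^{l+1}K_1\cdots K_l$ points. They have norm at most $R_l$ and are at least $1$ apart.

Fixing $x$ and $s$ gives a copy of $U_{l-1}$, called a *cell*. The $K_l$ cells with the same $s$ form a *layer* of level $l$. Let $X$ be a union of any number of copies of $U_i$, translated along the first axis by multiples of a sufficiently large number. A subset of $X$ is *sparse* if, for every $l$, it meets at most $t(K_l)$ cells of each layer of level $l$.

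**Lemma 3.3.** *Fix $i\ge1$, $0<\sigma<i+1$, $c>0$ and $0<\eta<1$. For every sufficiently large $\Delta$, the parameters $b$ and $\lambda$ can be chosen so that every such $X$, as a subset of $l_2^m$ with $m=d+(i+1)B$, has these properties.*

1. *Every sparse subset is $\Delta$-embeddable.*
2. *No subset with at least $c|X|$ points is $\Delta^\sigma$-embeddable.*

*Proof.* Choose $0<\zeta<1$ with $(i+1-i\zeta)/(1+3\zeta)>\sigma$. Let $b=\lfloor\Delta^{1/(1+3\zeta)}\rfloor$ and $\lambda=b^\zeta$. Two points of $X$ differ in at most $d+2(i+1)$ coordinates, and $Y$ is within a factor $d$ of $l_\infty^d$ by John's theorem. Using maximum norms on both sides therefore changes distortions only by a factor depending on $d$ and $i$.

We show by induction that every sparse subset of $U_l$ has a map into $\mathbb R^d$ of norm at most $5^lbR_l$, with stretches in $[1/(3\lambda),5^l\lambda b]$. Let $g_1,\dots,g_B$ enumerate $\{1,\dots,b\}^d$. For $l=0$, send $(0,e_s)$ to $g_s$.

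For $l\ge1$, put $H=5^{l-1}$. Let $F_{x,s}$ be the inductive map on the cell $(x,s)$, and let $\varphi_s$ be the sheet map for the occupied cells of layer $s$. Send the point indexed by $(u,x,s)$ to
$$F_{x,s}(u)+4HR_{l-1}\varphi_s(x)+4HR_l\,g_s .$$
The first term has norm at most $HbR_{l-1}$. The first two together have norm at most $HR_l$, and the whole sum at most $5HbR_l$.

Pairs within a cell are covered by induction. For different cells $x,x'$ of one layer, the original and image distances are between $1/2$ and $3/2$ times $4R_{l-1}\|x-x'\|$ and $4HR_{l-1}\|\varphi_s(x)-\varphi_s(x')\|$, respectively. The stretch is in $[H/(3\lambda),3H\lambda b]$. For different layers, the two distances are in $[R_l,2R_l]$ and $[2HR_l,10HbR_l]$. This completes the induction.

Translating the images of the copies of $U_i$ as in $X$ gives stretch close to $1$ between copies. So a sparse set has distortion $O(\lambda^2b)=O(b^{1+2\zeta})$, which is at most $\Delta$ when $\Delta$ is large.

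A subset with $c|X|$ points contains at least $c|U_i|$ points of one copy. By Lemma 1.1 its distortion is $\Omega(|U_i|^{1/d}/R_i)=\Omega(b^{i+1}/\lambda^i)$. This exceeds $\Delta^\sigma$ when $\Delta$ is large. □

It follows that the exponent in Theorem 2.3 is optimal.

**Theorem 3.4.** *Let $\alpha>1$ be a non-integer, $0<\sigma<\lceil\alpha\rceil$ and $0<\epsilon<1$. For every sufficiently large $\Delta$ and all large $n$, there is an $(\lceil n^{1/\alpha}\rceil,\Delta)$-local set of $n$ Euclidean vectors in which no $(1-\epsilon)n$ points are $\Delta^\sigma$-embeddable.*

*Proof.* Let $i=\lfloor\alpha\rfloor$ and $c=(1-\epsilon)/2$, and choose $\eta$ with $i/(1-\eta)<\alpha$. Let every $K_l$ be the least admissible $K$ with $t(K)\ge\lceil n^{1/\alpha}\rceil$. Then $|U_i|=o(n)$. Take any $n$ points from $\lceil n/|U_i|\rceil$ copies of $U_i$. Every set of at most $\lceil n^{1/\alpha}\rceil$ points is sparse, so Lemma 3.3 gives both claims. □

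## 4 Lower bounds for testing

Throughout this section, fix $\alpha\ge1$, $0<\epsilon<1$ and $\eta_0>0$, and put $j=\lfloor\alpha\rfloor-1$. Let $\Delta$ be a sufficiently large constant. We apply Lemma 3.3 with $i=j+1$, $\sigma=\alpha$, $c=(1-\epsilon)^2/2400$, and $\eta$ small in terms of $\eta_0$ and $j$.

The set $X$ consists of $\lceil n/|U_{j+1}|\rceil$ copies of $U_{j+1}$. The sheet sizes will be polylogarithmic, so $|X|=(1+o(1))n$ and there are $O(n)$ cells and layers.

We use the following union bound. Suppose that any $s$ given cells of a layer of size $K$ are all occupied with probability at most $\pi^s$, where $eK\pi\le t(K)$. Then
$$\Pr[\text{more than }t(K)\text{ cells are occupied}]\le\big(eK\pi/t(K)\big)^{t(K)} . \tag{3}$$
Let $K^*$ be the least admissible size with $t(K^*)\ge2\ln n$, and put $p=t(K^*)/K^*$. For $d=1$ we have $K^*=O(\log n)$ and $p=1/b$. For $d\ge2$ we have $K^*=O((\log n)^{1/(1-\eta)})$ and $p=(K^*)^{-\eta}$.

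### 4.1 One-sided error

**Theorem 4.1.** *A one-sided $(\Delta,\Delta^\alpha,\epsilon)$-tester for vectors in $l_2^m$ needs $\Omega(n/(\log n)^{j+\eta_0})$ queries. For $d=1$ it needs $\Omega(n(\log\log n/\log n)^j)$ queries.*

*Proof.* The input is any $n$ points of $X$, in random order. It is $\epsilon$-far by Lemma 3.3. A tester that makes at most $\delta n$ queries sees part of a uniformly random subset of $\lfloor\delta n\rfloor$ points. If this subset is sparse, the tester must accept, since the unqueried points could be copies of queried ones. We show that for $\delta=p/(e^2|U_j|)$ the subset is sparse with probability $1-o(1)$.

Any $s$ given points are all in the subset with probability at most $\delta^s$. So (3) applies at level $l$ with $\pi=\delta|U_{l-1}|$. Whenever $K_l=K^*$, it bounds the failure probability of a layer by $n^{-2}$. Taking every $K_l=K^*$ gives the lower bound $\delta n=\Omega(np/(K^*)^j)$, which proves the first claim.

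For $d=1$, keep $K_{j+1}=K^*$ and take $K_1=\dots=K_j=K=\lceil4b\ln n/\ln\ln n\rceil$. At a level $l\le j$ we have $eb\pi\le1/K$, so (3) is at most $K^{-K/b}\le n^{-2}$. Now $\delta n=\Omega(n/K^j)$, which proves the second claim. □

### 4.2 Two-sided error

A two-sided tester need not find a violation, so we must also match the statistics that it observes.

**Theorem 4.2.** *Every $(\Delta,\Delta^\alpha,\epsilon)$-tester for vectors in $l_2^m$ needs $\Omega(n/(\log n)^{j+1+\eta_0})$ queries. For $d=1$ it needs $\Omega(n/(\log n)^{j+1})$ queries.*

*Proof.* Take every $K_l=K^*$, and set
$$T=2e^2/p,\qquad L=\lceil2\ln n\rceil,\qquad \gamma=\frac{1-\epsilon}{4(j+1)},\qquad W_{\max}=T+4TL^2/\gamma .$$
We shall define two random weight functions on $X$. In each case, the input consists of $n$ independent draws from $X$, with probabilities proportional to the weights. The basic ingredient is the following form of the moment matching argument of [WY19].

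**Lemma 4.3.** *There are random variables $W,W'$ in $[0,W_{\max}]$, both of mean $1$, with $\Pr[W>0]\le1/T$ and $\Pr[W'=1]\ge1-\gamma$. Moreover, if $0\le zW_{\max}\le L/(2e^2)$, then the mixtures $\mathrm{Poisson}(zW)$ and $\mathrm{Poisson}(zW')$ are within total variation distance $e^{-L}$.*

*Proof.* Let $x_0,\dots,x_L$ be the extremal points of the Chebyshev polynomial of degree $L$, rescaled to $[T,W_{\max}]$. Lagrange interpolation gives numbers $a_s$ with $P(1)=\sum_sa_sP(x_s)$ for all polynomials $P$ of degree at most $L$. In particular $\sum a_s=1$. The signs of the $a_s$ alternate, so $\sum|a_s|$ is the absolute value at $1$ of the rescaled Chebyshev polynomial. This is at most
$$\cosh\big(L\operatorname{arccosh}(1+\gamma/(2L^2))\big)\le\cosh\sqrt\gamma\le1+\gamma .$$
Let $\mu$ put mass $a_s$ at each $x_s$ with $a_s>0$. Let $\mu'$ put mass $|a_s|$ at the other $x_s$, and mass $1$ at $1$. These measures have the same moments of orders $0,\dots,L$, and total mass at most $1+\gamma$. Normalize them to probability measures.

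For $x\ge1$ put $\Pr[W=x]=\mu(x)/x$ and $\Pr[W'=x]=\mu'(x)/x$, with the remaining probability at $0$. These variables have the stated means and probabilities, and their first $L$ moments agree.

Finally, expand $e^{-x}x^s/s!$ in powers of $x$, substitute $zW$ and $zW'$, and take expectations. The terms of degree at most $L$ cancel. Summing over $s$ bounds the total variation distance by $\sum_{u>L}(2zW_{\max})^u/u!\le\sum_{u>L}e^{-u}\le e^{-L}$. □

**Embeddable inputs.** For $0\le l\le j$ we define distributions $\mathcal P_l$ and $\mathcal Y_l$ on weight functions on $U_l$. Under $\mathcal P_0$ all weights are $1$. Under $\mathcal P_l$ with $l\ge1$, the copies of $U_{l-1}$ receive independent draws from $\mathcal Y_{l-1}$.

To draw from $\mathcal Y_l$, first draw $\omega$ from $\mathcal P_l$. If its total weight is at most $T|U_l|$, multiply it by an independent copy of $W$. Otherwise leave it unchanged. The first weight function on $X$ gives each copy of $U_j$ an independent draw from $\mathcal Y_j$.

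Every point has mean weight $1$ under these distributions. By Markov's inequality, a draw from $\mathcal Y_l$ is nonzero with probability at most $2/T=p/e^2$. By (3), the support of the weights is sparse with probability $1-o(1)$, and the input is then $\Delta$-embeddable.

**Far inputs.** Define $\mathcal Y_l'$ from $\mathcal P_l$ in the same way as $\mathcal Y_l$, with $W'$ in place of $W$. Every $\omega$ is now left unchanged with probability at least $1-\gamma$. So we can write $\mathcal Y'_l$ as a mixture
$$\mathcal Y_l'=(1-\gamma)\mathcal P_l+\gamma\mathcal Z_l$$
for some distribution $\mathcal Z_l$, which also has mean weight $1$ at each point. Define
$$\mathcal N_l=(1-\gamma)\mathcal Q_l+\gamma\mathcal Z_l .$$
Here $\mathcal Q_0=\mathcal P_0$, and $\mathcal Q_l$ gives the copies of $U_{l-1}$ independent draws from $\mathcal N_{l-1}$. The second weight function on $X$ gives each copy of $U_j$ an independent draw from $\mathcal N_j$. Call a point *plain* if the branch $\mathcal Q_l$ was taken in all $j+1$ cells that contain it. Plain points have weight $1$.

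In both constructions the copies of $U_j$ are independent, and their sizes and weights are polylogarithmically bounded. By Chebyshev's inequality, the total weight is $(1+o(1))n$ with probability $1-o(1)$. In the second construction, likewise, there are $((1-\gamma)^{j+1}+o(1))n$ plain points. So with probability $1-o(1)$, at most $(1-\epsilon)n/2$ of the $n$ draws are not plain.

Given such weights, consider the ordered pairs of draws, including equal indices, that land on the same plain point. Their expected number is at most $3n$, so it is at most $300n$ with probability at least $0.99$. Any $(1-\epsilon)n$ draws include at least $(1-\epsilon)n/2$ plain ones. By Cauchy–Schwarz, these cover at least $(1-\epsilon)^2n/1200\ge c|X|$ distinct points. By Lemma 3.3, the input is $\epsilon$-far with probability at least $0.99-o(1)$.

**Indistinguishability.** Let $\delta=L/(2e^2W_{\max}T|U_j|)$. A *Poisson sample* of a weight function $\omega$ contains, independently for each $x$, $\mathrm{Poisson}(\delta\omega(x))$ copies of $x$. Let $\kappa_l$ be the total variation distance between the Poisson samples of $\mathcal Y_l$ and $\mathcal N_l$.

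First compare $\mathcal Y_l$ with $\mathcal Y_l'$, conditioning on the draw $\omega$ from $\mathcal P_l$. If its total weight exceeds $T|U_l|$, they coincide. Otherwise the multiplier affects only the size of the sample, and Lemma 4.3 bounds the distance by $e^{-L}$. Next, $\mathcal Y_l'$ and $\mathcal N_l$ differ only in using $\mathcal Y_{l-1}$ or $\mathcal N_{l-1}$ on $BK^*$ independent cells. Hence
$$\kappa_0\le e^{-L},\qquad \kappa_l\le e^{-L}+BK^*\kappa_{l-1}.$$
The two Poisson samples of all of $X$ are therefore within distance $O(ne^{-L})=o(1)$.

We now finish the proof of Theorem 4.2. A tester that makes $q\le\delta n/2$ queries sees $q$ independent draws from the normalized weights, whether or not it is adaptive. With probability $1-o(1)$ the Poisson sample has at least $q$ points, and its first $q$ points in a random order have this same distribution. So the tester's acceptance probabilities on the two inputs differ by $o(1)$. A correct tester accepts the first with probability at least $2/3-o(1)$, and the second with probability at most $1/3+0.01+o(1)$. It must therefore make more than
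$$\frac{\delta n}{2}=\Omega\!\left(\frac{np^2}{(K^*)^j\log n}\right)$$
queries. Substituting $K^*$ and $p$ gives both claims. □
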